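# Unbiased Polynomial Kernel Sketching with Optimal Variance in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex `TensorSketch` maps $\mathbf x^{\otimes p}$ to $D$ coordinates and estimates $\langle\mathbf x,\mathbf y\rangle^p$ without bias. On unit vectors its variance is at most $(2^p-1)/D$, and it spends $O(p\cdot\mathrm{nnz}(\mathbf x))$ time on the input. `Recursive TensorSketch` avoids the exponential variance but keeps the factor $p$ in the time. We remove both dependences. For every $\eta\in(0,1]$, we construct an oblivious linear sketch of $\mathbf x^{\otimes p}$ that is exactly unbiased, has variance at most $(1+\eta)/D$, and takes expected time $O(\mathrm{nnz}(\mathbf x))+\tilde O(p^2D/\eta)$. The constant in the first term is absolute. The guarantee extends to all symmetric tensors and all polynomial kernels with nonnegative coefficients. Three lower bounds, for large input dimension, accompany the construction. The variance is optimal up to the factor $1+\eta$. The term $p^2D$ is necessary for sketches of symmetric tensors built from additive statistics. Finally, a sketch that begins with a linear compression of $\mathbf x$ to polynomial size must pay the factor $p$, up to a logarithm.

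## 1 Introduction

Randomized linear maps are a standard way to shorten vectors while keeping their inner products. For sparse data the basic example is `CountSketch` (Charikar et al., 2004). It is unbiased, has variance $O(1/D)$ with $D$ output coordinates, and does constant work per nonzero input entry. Here and below, variances quoted without norms refer to unit vectors.

The polynomial kernel $\langle\mathbf x,\mathbf y\rangle^p$ is the inner product of $\mathbf x^{\otimes p}$ and $\mathbf y^{\otimes p}$, which are too large to write down. `TensorSketch` (Pham & Pagh, 2013; 2025) compresses them implicitly in time $O(p(\mathrm{nnz}(\mathbf x)+D\log D))$, with variance at most $(3^p-1)/D$. Anonymous (n.d., Theorem 3) lowers the bound to $(2^p-1)/D$ by using fourth roots of unity as signs. `Recursive TensorSketch` (Ahle et al., 2020), run at width $\Theta(pD)$ and followed by a `CountSketch`, reaches variance $O(1/D)$ in time $O(p\cdot\mathrm{nnz}(\mathbf x))+\tilde O(p^2D)$.

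Each of these methods hashes every nonzero entry $p$ times, because its unbiasedness comes from independence between the tensor factors. We show that all three properties of `CountSketch` can be had at every degree. Our contributions are the following.

- **`MonomialSketch`.** We give an unbiased linear sketch with variance at most $(1+\eta)/D$ and expected time $O(\mathrm{nnz}(\mathbf x))+\tilde O(p^2D/\eta)$ (Theorem 1). To our knowledge, it is the first unbiased sketch with variance polynomial in $p$ whose cost per nonzero entry does not grow with $p$.
- **Lower bounds.** Every unbiased feature map has variance at least $1/D-1/d$ (Theorem 8). A sketch with our guarantee that is computed from additive statistics needs $\Omega(p^2D)$ of them (Theorem 9). If the statistics are linear in $\mathbf x$ and polynomially many, some entry must update $\Omega(p/\log(pD))$ of them (Theorem 10).

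**Intuition behind the construction:** The obvious shortcut is to apply one `CountSketch` $\mathbf C$ with $N$ buckets and then sketch $(\mathbf C\mathbf x)^{\otimes p}$. This fails in mean square. For $\mathbf x=(\mathbf e_1+\mathbf e_2)/\sqrt2$, the two entries collide with equal signs with probability $\Theta(1/N)$, and then $\|\mathbf C\mathbf x\|^{2p}=2^p$.

We instead split the *coordinates* into random groups and combine the groups along a tree. Each hash cell must supply a feature of every degree $k$. From the sum $P_1$ and the sum of squares $P_2$ of its entries, it can form $P_1^{k\bmod 2}P_2^{\lfloor k/2\rfloor}$. This is exact on powers of a single variable and never overweights a mixed monomial. The missing weight is restored exactly, in expectation, by a correction built from a Cauchy random variable. The correction is more expensive, but only a small random fraction of the cells needs it.

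**Implications:** The sketch is linear, oblivious and unbiased. Its outputs can therefore be summed over data points, and independent estimates can be averaged with no error floor. The usual matrix product and spectral guarantees follow (Corollary 11).

**Organization:** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the construction, its analysis and the lower bounds. Section 5 lists limitations and open questions.

## 2 Related Work

Kar & Karnick (2012) estimate polynomial kernels by products of dense projections. Wacker et al. (2023; 2024) show that complex projections reduce the variance growth from $3^p$ to $2^p$. Anonymous (n.d.) and Sharma et al. (2026) obtain the same reduction for `TensorSketch`. Avron et al. (2014) analyze `TensorSketch` on arbitrary tensors. Ahle et al. (2020) introduce the tree of degree-two sketches, and we use their way of propagating second moments through it. Khan et al. (2026) study its complex version for trace estimation.

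Theorem 7 of Anonymous (n.d.) states variance $2/D$ for Complex `Recursive TensorSketch` of width $D$. We do not use this as a baseline, because it fails for large $p$. Take $\mathbf x=\mathbf y=(\mathbf e_1+\mathbf e_2)/\sqrt2$. Given the leaf sketches $\mathbf T_1,\dots,\mathbf T_p$, the estimator has mean $\prod_l\|\mathbf T_l\mathbf x\|^2$. The factors are independent, with mean $1$ and variance $1/(2D)$. The variance of the estimator is thus at least $(1+\frac1{2D})^p-1\ge p/(2D)$.

The factor $p$ in the running time has been studied for spectral approximation of $n$ data points. Song et al. (2021) remove it from the leading term for dense inputs by reusing randomness, with a sketch size that grows with $n$. Woodruff & Zandieh (2022) ask whether the factor is necessary, and remove it for dense inputs by data-dependent sampling. Neither result is an unbiased oblivious estimator with a variance bound.

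Several of our ingredients have precedents. Wang et al. (2015) sketch symmetric tensors of low order with one shared hash function and complex roots of unity. Random grouping of coordinates is in the spirit of color-coding (Alon et al., 1995). Evaluating a long product through logarithms of power series appears in Jin & Wu (2019). Removing bias by a rare, expensive correction is a known Monte Carlo device (Rhee & Glynn, 2015). In our setting it must act on the squared moduli of coefficients, which is the purpose of Lemma 4.

## 3 Preliminaries

**Notation:** Inner products are linear in the first argument, and $\mathrm{Var}[X]=\mathbb E|X-\mathbb EX|^2$. The symbol $*$ is cyclic convolution, and $\tilde O(f)$ hides powers of $\log f$. For a multi-index $\alpha\in\mathbb Z_{\ge0}^d$, write $|\alpha|=\sum_i\alpha_i$, $\alpha!=\prod_i\alpha_i!$, $\mathbf x^\alpha=\prod_ix_i^{\alpha_i}$ and $\binom{|\alpha|}{\alpha}=|\alpha|!/\alpha!$. Floors and inequalities of multi-indices are entrywise.

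Time counts exact arithmetic operations and table lookups. All random values, and constants that do not depend on $\mathbf x$, are tabulated in advance.

**Definition 1** ($V$-sketch). A random linear map $\mathbf S$ between fixed finite-dimensional complex inner product spaces is a *$V$-sketch* if, for all $\mathbf u,\mathbf w$,
$$\mathbb E\langle\mathbf S\mathbf u,\mathbf S\mathbf w\rangle=\langle\mathbf u,\mathbf w\rangle,\qquad \mathrm{Var}\langle\mathbf S\mathbf u,\mathbf S\mathbf w\rangle\le V\|\mathbf u\|^2\|\mathbf w\|^2 .$$

**Definition 2** (Monomial features). Let $\mathcal F$ have orthonormal basis $\{\mathbf e_\alpha:|\alpha|\le p\}$. For $\kappa(t)=\sum_{k\le p}a_kt^k$ with $a_k\ge0$, put
$$\psi_k(\mathbf x)=\sum_{|\alpha|=k}\frac{\mathbf x^\alpha}{\sqrt{\alpha!}}\,\mathbf e_\alpha,\qquad \Psi(\mathbf x)=\sum_{k\le p}\sqrt{a_kk!}\;\psi_k(\mathbf x).$$
The multinomial theorem gives $\langle\Psi(\mathbf x),\Psi(\mathbf y)\rangle=\kappa(\langle\mathbf x,\mathbf y\rangle)$. For $\kappa(t)=t^p$, the vector $\Psi(\mathbf x)$ is $\mathbf x^{\otimes p}$ in the standard orthonormal basis of symmetric tensors.

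**Definition 3** (Complex `CountSketch` and `TensorSketch`; Anonymous, n.d.). A Complex `CountSketch` with $m$ buckets sends $\mathbf e_a$ to $\sigma(a)\mathbf e_{h(a)}$. The values $h(a)\in\mathbb Z_m$ and $\sigma(a)\in\{\pm1,\pm\mathrm i\}$ are uniform and independent. For two independent such maps, the degree-two Complex `TensorSketch` is the linear map $\mathbf u\otimes\mathbf u'\mapsto\mathbf C\mathbf u*\mathbf C'\mathbf u'$.

**Fast polynomial arithmetic.** Modulo $T^{q+1}$, one can multiply power series, take the logarithm of a series with constant term $1$, and exponentiate a series with constant term $0$, each in time $O(q\log 2q)$ (Brent, 1976; von zur Gathen & Gerhard, 2013). It follows that the power sums $P_k=\sum_iz_i^k$, $k\le q$, of $n$ numbers take time $O(n\log^22q+q\log2q)$. To see this, form $\prod_i(1-z_iT)$ modulo $T^{q+1}$ by a product tree. Its logarithm is $-\sum_kP_kT^k/k$.

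## 4 Analysis of `MonomialSketch`

### 4.1 The Sketch and Its Guarantee

Fix $p\ge2$, $D\ge1$ and $\eta\in(0,1]$, and set
$$J=\lceil\log_2p\rceil,\qquad L=J+3,\qquad \rho=L^{-3},\qquad K=34/\rho .$$
Let $B$ and $M$ be the least powers of two with
$$B\ge8Kp,\qquad M\ge24\,pD(L+\log_2B)/\eta .$$
For $0\le j\le J$ put $m_j=M/2^j$. A degree $1\le k\le p$ has *level* $j(k)=\lceil\log_2k\rceil$, so
$$1/m_{j(k)}\le2k/M.\tag{1}$$
Let $W=W_0\oplus\dots\oplus W_p$, where $W_0=\mathbb C$ and, for $k\ge1$, $W_k$ has orthonormal basis $\{\mathbf f_{k,r}:r\in\mathbb Z_{m_{j(k)}}\}$. Vectors in $W_k$ have degree $k$, and degrees add under tensor products. Let $U_n$ be the subspace of $W^{\otimes n}$ of total degree at most $p$.

**Definition 4.1: Random weight.** For $|\alpha|=k$, let
$$c_0(\alpha)=\binom{\lfloor k/2\rfloor}{\lfloor\alpha/2\rfloor}\binom k\alpha^{-1/2}$$
if $\alpha$ has at most one odd entry, and $c_0(\alpha)=0$ otherwise. Draw independently a standard Cauchy variable $\theta$, a uniform $\vartheta\in[0,2\pi)$, and a variable $\tau$ that equals each of $\pm(2\rho)^{-1/2}$ with probability $\rho/2$ and is $0$ otherwise. Put
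$$\ell(k)=\ln\frac{k!}{(\lfloor k/2\rfloor!)^2},\qquad \chi(k)=e^{\mathrm i\theta\ell(k)+\mathrm i\vartheta\lfloor k/2\rfloor},\qquad \xi(\alpha)=\overline{\chi(|\alpha|)}\prod_i\chi(\alpha_i).$$
The *random weight* is the function $c(\alpha)=c_0(\alpha)+\tau(1-\xi(\alpha))$.

**Definition 4.2: `MonomialSketch` mapping.** All random choices below are independent.

- *Hashing.* For each $i\in[d]$, draw uniformly a group $g(i)\in[B]$, a position $h(i)\in\mathbb Z_M$, and a $(2p+1)$-th root of unity $s_i$. The *cell* $(b,j,r)$ is the set $\{i:g(i)=b,\ h(i)\equiv r\bmod m_j\}$. Each triple $(b,j,r)$ has its own random weight $c_{b,j,r}$.

- *Leaves.* Put $\mathbf v_b(0)=1\in W_0$. If $\alpha$ is supported in group $b$, has degree $1\le k\le p$, and $j=j(k)$, put
$$\mathbf v_b(\alpha)=\Big(\prod_{r}c_{b,j,r}\big(\alpha|_{(b,j,r)}\big)\Big)\mathbf f_{k,H(\alpha)},\qquad H(\alpha)=\sum_i\alpha_ih(i)\bmod m_j .$$
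For general $\alpha$, let $\alpha^b$ be its restriction to group $b$. Define $\mathbf S:\mathcal F\to U_B$ by $\mathbf S\mathbf e_\alpha=\mathbf s^\alpha\bigotimes_b\mathbf v_b(\alpha^b)$.

- *Tree.* Place the groups at the leaves of a complete binary tree. Each internal node draws, for every level $j$, a degree-two Complex `TensorSketch` on $W\otimes W$ with $m_j$ buckets. It maps the degree-$k$ part of $W\otimes W$ to $W_k$ by the sketch of level $j(k)$, and acts as the identity in degree $0$. The $n$ nodes of one layer together define $\mathbf R_n:U_{2n}\to U_n$.

- *Output.* With a Complex `CountSketch` $\mathbf C:W\to\mathbb C^D$, set $\Pi=\mathbf C\mathbf R_1\mathbf R_2\mathbf R_4\cdots\mathbf R_{B/2}\mathbf S$.

The feature map is $\Phi(\mathbf x)=\Pi\Psi(\mathbf x)$, and the estimator is $\hat k(\mathbf x,\mathbf y)=\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle$.

**Theorem 1** (Mean, variance and running time). *The map $\Pi:\mathcal F\to\mathbb C^D$ is a $\frac{1+\eta}D$-sketch. In particular, for all $\mathbf x,\mathbf y\in\mathbb R^d$,*
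$$\mathbb E[\hat k(\mathbf x,\mathbf y)]=\kappa(\langle\mathbf x,\mathbf y\rangle),\qquad \mathrm{Var}[\hat k(\mathbf x,\mathbf y)]\le\frac{1+\eta}{D}\,\kappa(\|\mathbf x\|^2)\,\kappa(\|\mathbf y\|^2).$$
*For $\kappa(t)=t^p$ the bound is $\frac{1+\eta}D\|\mathbf x\|^{2p}\|\mathbf y\|^{2p}$. For every $\mathbf x$, the vector $\Phi(\mathbf x)$ can be computed in expected time*
$$O\big(\mathrm{nnz}(\mathbf x)+\eta^{-1}p^2D\log^5p\,\log(pD/\eta)\big),$$
*where the expectation is over $\Pi$. For every draw of $\Pi$, the same bound holds with $\mathrm{nnz}(\mathbf x)\log^3p$ as its first term.*

The proof follows the lemmas of Sections 4.2 and 4.3.

**Remark 1** (Comparison). Table 1 compares the methods at equal variance. `MonomialSketch` improves the dimension and both time terms of Complex `TensorSketch`. Against `Recursive TensorSketch`, it gains a factor $p$ in the first time term and loses $O(\log^5p)$ in the second.

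| Algorithm | Dimension | Sketching time |
|---|---|---|
| Complex JL (Wacker et al., 2024) | $O(2^p/V)$ | $O(pd\,2^p/V)$ |
| `TensorSketch` (Pham & Pagh, 2013) | $O(3^p/V)$ | $O(p\cdot\mathrm{nnz}(\mathbf x))+\tilde O(3^p/V)$ |
| Complex `TensorSketch` (Anonymous, n.d.) | $O(2^p/V)$ | $O(p\cdot\mathrm{nnz}(\mathbf x))+\tilde O(2^p/V)$ |
| `Recursive TensorSketch` (Ahle et al., 2020), then Complex `CountSketch` | $\lceil2/V\rceil$ | $O(p\cdot\mathrm{nnz}(\mathbf x))+\tilde O(p^2/V)$ |
| `MonomialSketch`, $\eta=1$ | $\lceil2/V\rceil$ | $O(\mathrm{nnz}(\mathbf x))+\tilde O(p^2/V)$, expected |

Table 1: **Cost of an unbiased estimate of $\langle\mathbf x,\mathbf y\rangle^p$ with variance $V\le1$.**

**Remark 2** (Real output). Stacking real and imaginary parts, as in Wacker et al. (2023), gives features in $\mathbb R^{2D}$ with inner product $\mathrm{Re}\,\hat k$. This estimator is unbiased and obeys the same variance bound.

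### 4.2 Variance Analysis

The first two lemmas are complex versions of known facts (Avron et al., 2014; Ahle et al., 2020).

**Lemma 2.** *(a) A restriction of a $V$-sketch is a $V$-sketch. So is an orthogonal direct sum of $V$-sketches, whatever their joint distribution. (b) For an independent $V_1$-sketch and $V_2$-sketch, the composition and the tensor product are $V$-sketches with $1+V=(1+V_1)(1+V_2)$.*

*Proof.* Unbiasedness is immediate in each case, as is the claim on restrictions. For a direct sum, the $L^2$ norm of the error is at most $\sqrt V\sum_t\|\mathbf u_t\|\|\mathbf w_t\|\le\sqrt V\|\mathbf u\|\|\mathbf w\|$.

For $\mathbf S_2\mathbf S_1$ and unit vectors, condition on $\mathbf S_1$. The variance is at most $V_1+V_2\,\mathbb E[\|\mathbf S_1\mathbf u\|^2\|\mathbf S_1\mathbf w\|^2]$, which is at most $V_1+V_2(1+V_1)$ by Cauchy–Schwarz. Finally, $\mathbf S_1\otimes\mathbf S_2=(\mathbf S_1\otimes\mathbf I)(\mathbf I\otimes\mathbf S_2)$, and each factor is a direct sum of copies of one sketch. □

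**Lemma 3.** *With $m$ buckets, Complex `CountSketch` is a $\frac1m$-sketch and degree-two Complex `TensorSketch` is a $\frac3m$-sketch.*

*Proof.* The error of the second map is
$$\sum_{(a,b)\ne(a',b')}u_{ab}\overline{w_{a'b'}}\;\sigma(a)\overline{\sigma(a')}\,\sigma'(b)\overline{\sigma'(b')}\;\mathbf 1[h(a)+h'(b)=h(a')+h'(b')].$$
The constant $1$ and the variables $\sigma(a)\overline{\sigma(a')}$, $a\ne a'$, are orthonormal, and likewise for $\sigma'$. Each indicator has mean $1/m$. So the error has mean zero and splits into three orthogonal parts.

The part with $a\ne a'$ and $b\ne b'$ has second moment at most $\|\mathbf u\|^2\|\mathbf w\|^2/m$. The part with $b=b'$ has second moment $\frac1m\sum_{a\ne a'}|\sum_bu_{ab}\overline{w_{a'b}}|^2$, which obeys the same bound. The part with $a=a'$ is symmetric. If $b$ takes a single value, only the second part occurs, and it is the error of `CountSketch`. □

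Next we show that the random weight is exactly right in mean square.

**Lemma 4.** *Every $\alpha$ satisfies $\mathbb E|c(\alpha)|^2=1$ and $\mathbb E|c(\alpha)|^4\le K$. If $\alpha$ has at most one nonzero entry, then $c(\alpha)=1$.*

*Proof.* In the last case $c_0(\alpha)=\xi(\alpha)=1$. In general, let $k=|\alpha|$. If $\alpha$ has at most one odd entry, concatenate two words with letter counts $\lfloor\alpha/2\rfloor$, and append the odd letter if there is one. This is an injection into the words with letter counts $\alpha$. Hence $0\le c_0(\alpha)\le1$.

We claim that $\mathbb E\,\xi(\alpha)=c_0(\alpha)^2$. The average over $\vartheta$ vanishes unless $\sum_i\lfloor\alpha_i/2\rfloor=\lfloor k/2\rfloor$, that is, unless $\alpha$ has at most one odd entry. In that case
$$\sum_i\ell(\alpha_i)-\ell(k)=\ln c_0(\alpha)^2\le0,$$
and the Cauchy identity $\mathbb Ee^{\mathrm i\theta t}=e^{-|t|}$ proves the claim.

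Since $\mathbb E\tau=0$, $\mathbb E\tau^2=\frac12$ and $|\xi|=1$,
$$\mathbb E|c|^2=c_0^2+\tfrac12\mathbb E|1-\xi|^2=c_0^2+1-\mathrm{Re}\,\mathbb E\xi=1 .$$
Also $\mathbb E\tau^4=1/(4\rho)$, so $\|c\|_{L^4}\le1+\sqrt2\,\rho^{-1/4}$. Finally, $(1+\sqrt2)^4<34$. □

The next lemma reduces the variance to a count of collisions among the divisors of one monomial. It is the step that uses roots of unity of order $2p+1$.

**Lemma 5.** *Let $\mathbf S\mathbf e_\alpha=\mathbf s^\alpha\mathbf v(\alpha)$, where the random vectors $\mathbf v(\alpha)$ are jointly independent of $\mathbf s$ and $\mathbb E\|\mathbf v(\alpha)\|^2=1$. Suppose that, whenever $\alpha\le\mu$, $|\alpha|\le p$ and $|\mu|\le2p$,*
$$\sum_{\gamma\le\mu,\ |\gamma|\le p}\mathbb E\,|\langle\mathbf v(\alpha),\mathbf v(\gamma)\rangle|^2\le1+V.\tag{2}$$
*Then $\mathbf S$ is a $V$-sketch on $\mathcal F$.*

*Proof.* All multi-indices in this proof have degree at most $p$. Put $E_{\alpha\gamma}=\langle\mathbf v(\alpha),\mathbf v(\gamma)\rangle-\mathbf 1[\alpha=\gamma]$. Then $\mathbb EE_{\alpha\alpha}=0$, and (2) says that $\sum_{\gamma\le\mu}\mathbb E|E_{\alpha\gamma}|^2\le V$. Grouping terms by $\Delta=\gamma-\alpha$ gives
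$$\langle\mathbf S\mathbf u,\mathbf S\mathbf w\rangle-\langle\mathbf u,\mathbf w\rangle=\sum_{\Delta\in\{-p,\dots,p\}^d}\mathbf s^{-\Delta}\sum_\alpha u_\alpha\overline{w_{\alpha+\Delta}}\,E_{\alpha,\alpha+\Delta}.$$
The variables $\mathbf s^{-\Delta}$ are orthonormal and independent of $E$. Hence the error has mean zero.

Apply Cauchy–Schwarz to each inner sum, and note that $\alpha+\Delta\ge\Delta$. The second moment of the error is at most
$$\sum_\Delta\Big(\sum_\alpha|u_\alpha|^2\,\mathbb E|E_{\alpha,\alpha+\Delta}|^2\Big)\sum_{\beta\ge\Delta}|w_\beta|^2=\sum_{\alpha,\beta}|u_\alpha|^2|w_\beta|^2\sum_{\gamma\le\alpha+\beta}\mathbb E|E_{\alpha\gamma}|^2 .$$
Taking $\mu=\alpha+\beta$ bounds this by $V\|\mathbf u\|^2\|\mathbf w\|^2$. □

**Lemma 6.** *The leaf map $\mathbf S$ of Definition 4.2 is a $V$-sketch with $1+V=e^{6pL/M}$.*

*Proof.* We verify (2) for $\mathbf v(\alpha)=\bigotimes_b\mathbf v_b(\alpha^b)$. The sum factors over the groups. We bound one factor and then average over the grouping.

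Different cells have independent weights, so Lemma 4 gives $\mathbb E\|\mathbf v(\alpha)\|^2=1$. Fix $\alpha\le\mu$ as in Lemma 5 and condition on $g$. The groups are now independent, and vectors of different degrees are orthogonal. The conditional value of the sum in (2) is therefore $\prod_bY_b$, where
$$Y_b=\sum_{\gamma\le\mu^b,\ |\gamma|=|\alpha^b|}\mathbb E\big[\,|\langle\mathbf v_b(\alpha^b),\mathbf v_b(\gamma)\rangle|^2\ \big|\ g\,\big].$$

**One group.** Let $k=|\alpha^b|$. If $k=0$, then $Y_b=1$. Otherwise let $m=m_{j(k)}$, let $I_b$ be the support of $\mu^b$, put $n=|I_b|$, and fix any $i_0\in I_b$.

Condition also on $h$. By Lemma 4, a cell containing at most one element of $I_b$ has weight $1$ for both $\alpha^b$ and $\gamma$. At most $n-1$ cells of level $j(k)$ contain more. For each of them, the product of the two squared moduli has mean at most $K$, by Cauchy–Schwarz. Two elements of $I_b$ share a cell with probability $1/m$. Separating the term $\gamma=\alpha^b$, we obtain
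$$Y_b\le1+K^{n-1}\Big(\frac1m\binom n2+\sum_{\gamma\ne\alpha^b}\Pr[H(\gamma)=H(\alpha^b)]\Big).\tag{3}$$

Because its degree is fixed, $\gamma$ is determined by its entries on $I_b\setminus\{i_0\}$. If $\gamma\ne\alpha^b$, it differs from $\alpha^b$ at some such entry $i$. Conditioning on all positions except $h(i)$ bounds the probability in (3) by $\gcd(\gamma_i-\alpha_i,m)/m$. Since $m$ is a power of two, for $N\le2p$ we have
$$\sum_{t=1}^N\gcd(t,m)\le\sum_{a:\,2^a\le N}2^a\lfloor N/2^a\rfloor\le(L-1)N .$$
Use this with $N=\alpha_i$ and $N=\mu_i-\alpha_i$, and then sum over $i$ and the remaining entries of $\gamma$. The sum in (3) is at most
$$\sum_{i\in I_b\setminus\{i_0\}}\frac{(L-1)\mu_i}{m}\prod_{i'\in I_b\setminus\{i,i_0\}}(1+\mu_{i'})\le\frac{(L-1)(n-1)}m\prod_{i\in I_b\setminus\{i_0\}}2\mu_i .$$
As $\binom n2\le(n-1)2^{n-1}$ and $n-1\le2^{n-1}$, it follows that
$$Y_b\le1+\frac Lm\prod_{i\in I_b\setminus\{i_0\}}4K\mu_i .$$
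Average over $i_0$ with weights $\alpha_{i_0}/k$ and apply (1). With $\nu=2L/M$,
$$Y_b\le1+\nu\sum_{i_0\in I_b}\alpha_{i_0}\prod_{i\in I_b\setminus\{i_0\}}4K\mu_i .\tag{4}$$
This also holds when $k=0$.

**All groups.** Let $I$ be the support of $\mu$. Multiplying out (4) gives
$$\prod_bY_b\le\sum_{R\subseteq I}\mathbf 1[g\text{ is injective on }R]\prod_{i\in R}\nu\alpha_i\prod_{i\in I\setminus R:\ g(i)\in g(R)}4K\mu_i .$$
Given the values of $g$ on $R$, the last product has mean at most
$$\prod_{i\in I\setminus R}\Big(1+\frac{4K\mu_i|R|}{B}\Big)\le e^{8Kp|R|/B}\le e^{|R|}.$$
Hence $\mathbb E\prod_bY_b\le\prod_i(1+e\nu\alpha_i)\le\exp(e\nu p)\le\exp(6pL/M)$. □

### 4.3 Sketching Time

**Lemma 7.** *The vector $\Phi(\mathbf x)$ can be computed in expected time $O(\mathrm{nnz}(\mathbf x)+BLM\log M)$, and always in time $O(L^3\,\mathrm{nnz}(\mathbf x)+BLM\log M)$.*

*Proof.* We compute a power series for each cell, then a vector for each group, and then the tree. Put $z_i=s_ix_i$.

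**Cells.** For each nonzero entry, add $z_i$ and $z_i^2$ to two counters of its level-$0$ cell, and append $z_i$ to a list for that cell. Every cell of level $j+1$ is the union of two cells of level $j$. So the power sums $P_1,P_2$ of all cells cost $O(\mathrm{nnz}(\mathbf x)+BM)$.

For a cell $(b,j,r)$ with weight $c$, we need the series
$$F_{b,j,r}(T)=\sum_{\alpha\text{ supported in the cell}}c(\alpha)\frac{\mathbf z^\alpha}{\sqrt{\alpha!}}\,T^{|\alpha|}\pmod{T^{2^j+1}}.$$
Its constant term is $1$. By the multinomial theorem, the contribution of $c_0$ to the coefficient of $T^k$ is $P_1^{k\bmod2}P_2^{\lfloor k/2\rfloor}/\sqrt{k!}$. If $\tau=0$, nothing more is needed.

If $\tau\ne0$, collect the cell's $n$ nonzero entries from its $2^j$ lists and compute $P_1,\dots,P_{2^j}$. This takes time $O(n(j+1)^2+2^j(j+1))$. Define $\lambda_k$ by $\ln\sum_k\chi(k)T^k/\sqrt{k!}=\sum_{k\ge1}\lambda_kT^k$. Then
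$$\sum_\alpha\Big(\prod_i\chi(\alpha_i)\Big)\frac{\mathbf z^\alpha}{\sqrt{\alpha!}}T^{|\alpha|}=\exp\sum_{k\ge1}\lambda_kP_kT^k .$$
Multiplying the coefficient of $T^k$ by $\overline{\chi(k)}$ gives the series with weights $\xi(\alpha)$. The same calculation with $\chi\equiv1$ gives the series with weights $1$. Together they determine $F_{b,j,r}$.

Each entry lies in one cell per level, and that cell has $\tau\ne0$ with probability $\rho$. The terms $n(j+1)^2$ therefore sum to at most $\rho L^3\,\mathrm{nnz}(\mathbf x)=\mathrm{nnz}(\mathbf x)$ in expectation, and always to at most $L^3\,\mathrm{nnz}(\mathbf x)$. The remaining work is $O(M\log M)$ per pair $(b,j)$.

**Groups.** Let $\mathbf w_b=\sum_\alpha\mathbf z^\alpha\mathbf v_b(\alpha)/\sqrt{\alpha!}$, summed over $\alpha$ of degree at most $p$ supported in group $b$. For a degree $k$ of level $j$, the $\mathbf f_{k,t}$ coordinate of $\mathbf w_b$ is the coefficient of $T^kZ^t$ in
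$$\prod_rF_{b,j,r}(TZ^r)=\exp\sum_r(\ln F_{b,j,r})(TZ^r)\pmod{T^{2^j+1},\ Z^{m_j}-1}.$$
The $m_j$ logarithms have $M$ coefficients in total, and the substitution sends each to a single entry of a $2^j\times m_j$ array. Apply the FFT in $Z$, exponentiate the resulting $m_j$ series in $T$, and invert the FFT. The cost is $O(M\log M)$ per pair $(b,j)$.

**Tree.** The vector $\mathbf S\sum_{k\le p}\psi_k(\mathbf x)$ is the part of $\bigotimes_b\mathbf w_b$ of degree at most $p$. Each layer preserves this product form. Suppose that a node's children hold $\mathbf u$ and $\mathbf u'$, with degree-$a$ parts $\mathbf u_a$ and $\mathbf u'_a$. Its output in a degree $k$ of level $j$ is
$$\sum_{a=0}^k\mathbf C_j\mathbf u_a*\mathbf C'_j\mathbf u'_{k-a},$$
where $\mathbf C_j,\mathbf C_j'$ are its two `CountSketch` maps of level $j$. One two-dimensional convolution of size $O(2^j)\times m_j$ gives all degrees of this level. Since $\dim W=O(ML)$ and $L=O(\log M)$, the cost is $O(M\log M)$ per node and level.

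All maps so far preserve degree. We therefore finish by multiplying the degree-$k$ part at the root by $\sqrt{a_kk!}$ and applying $\mathbf C$. □

**Proof of Theorem 1.** By Lemma 3 and (1), a tree node is a $\frac{6k}M$-sketch on the degree-$k$ part of $W\otimes W$. A layer $\mathbf R_n$ is a direct sum, over tuples with $k_1+\dots+k_n\le p$, of tensor products of independent maps of this kind. Since $\prod_t(1+6k_t/M)\le e^{6p/M}$, Lemma 2 shows that each layer is an $(e^{6p/M}-1)$-sketch.

Now compose the leaf map, the $\log_2B$ layers and $\mathbf C$. By Lemmas 2, 3 and 6, $\Pi$ is a $V$-sketch with
$$1+V=\Big(1+\frac1D\Big)e^{\delta},\qquad \delta=\frac{6p(L+\log_2B)}M\le\frac\eta{4D}.$$
As $e^\delta-1\le2\delta$, we get $V\le1/D+4\delta\le(1+\eta)/D$. The time bounds follow from Lemma 7, because $B=O(pL^3)$ and $M=O(pDL/\eta)$. □

### 4.4 Lower Bounds

In this subsection $\kappa(t)=t^p$. The first bound is the classical argument of Welch (1974).

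**Theorem 8** (Variance). *If a random map $\Phi:\mathbb R^d\to\mathbb C^D$ gives unbiased estimates of $\langle\mathbf x,\mathbf y\rangle^p$, then some pair of unit vectors has variance at least $1/D-1/d$.*

*Proof.* The Gram matrix $\mathbf G$ of $\Phi(\mathbf e_1),\dots,\Phi(\mathbf e_d)$ has mean $\mathbf I$ and rank at most $D$. So $\mathbb E\|\mathbf G\|_F^2\ge\mathbb E(\mathrm{tr}\,\mathbf G)^2/D\ge d^2/D$. The variances of its $d^2$ entries thus sum to at least $d^2/D-d$. □

We say that $\Phi$ *uses $N$ additive statistics* if $\Phi(\mathbf x)=F(\sum_if_i(x_i))$ for random polynomial maps $f_i:\mathbb R\to\mathbb C^N$ and $F:\mathbb C^N\to\mathbb C^D$. Every method in Table 1 has this form. Ours uses the $\tilde O(p^2D/\eta)$ power sums of its cells.

**Theorem 9** (Number of statistics). *Let $\Pi$ be a $V$-sketch on symmetric tensors of order $p$, with $V\le2$. If $\Pi\Psi(\mathbf x)$ uses $N$ additive statistics and $d\ge192pN$, then $N\ge p^2/(2V)$.*

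*Proof.* We bound the off-diagonal part of a Gram matrix from above by $V$, and from below through its rank.

Identify a $p$-set $I\subseteq[d]$ with its indicator multi-index. Differentiating $\Phi$ at $0$ once in each variable of $I$ shows that $\Pi\mathbf e_I=\Lambda(f_i'(0):i\in I)$, for one symmetric multilinear map $\Lambda$ on $\mathbb C^N$. Let $\mathbf H$ be the Gram matrix of the vectors
$$\mathbf y_i=\binom dp^{-1/2}\big(\mathbf 1[i\notin I']\,\Pi\mathbf e_{I'\cup\{i\}}\big)_{|I'|=p-1},\qquad i\in[d].$$
For independent uniform phases $\zeta_i$ on the unit circle, $\mathbf u=\binom dp^{-1/2}\sum_I\zeta^I\mathbf e_I$ is a unit vector. For $i\ne j$, the coefficient of $\zeta_i\overline{\zeta_j}$ in $\|\Pi\mathbf u\|^2-1$ is $H_{ij}$. Bessel's inequality gives $\sum_{i\ne j}\mathbb E|H_{ij}|^2\le V$.

Fix $Q\subseteq[d]$ of size $n=48N$. Let $\mathbf H'$ be the Gram matrix of the vectors $\mathbf y_i$, $i\in Q$, restricted to the components with $I'\cap Q=\emptyset$. These restrictions are images of the $f_i'(0)$ under one linear map, so $\mathbf H'$ has rank at most $N$. Also $0\preceq\mathbf H'\preceq\mathbf H_{Q\times Q}$, and
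$$\mathbb E\,\mathrm{tr}\,\mathbf H'=n\binom{d-n}{p-1}\Big/\binom dp\ge\frac{np}d\Big(1-\frac{pn}d\Big)\ge\frac{3np}{4d}.$$
Hence $\mathbb E\|\mathbf H_{Q\times Q}\|_F^2\ge\frac9{16N}(np/d)^2$.

The triangle inequality in $L^2$ gives $\mathbb EH_{ii}^2\le(1+V)(p/d)^2$. So the diagonal contributes at most $3n(p/d)^2=\frac1{16N}(np/d)^2$. Averaging over $Q$,
$$V\ge\frac{d(d-1)}{n(n-1)}\cdot\frac{(np/d)^2}{2N}\ge\frac{p^2}{2N}.\qquad\square$$

The last bound shows that the nonlinear statistics in our construction cannot be replaced by linear ones.

**Theorem 10** (Linear statistics). *Let $p\ge2$ and $d\ge2^p$. Let $\Phi(\mathbf x)=\mathbf U(\mathbf A\mathbf x)^{\otimes p}$ for jointly random matrices $\mathbf U$ and $\mathbf A$, where $\mathbf A\in\mathbb C^{N\times d}$ has at most $r$ nonzero entries per column. If $\Phi$ is unbiased for $\langle\mathbf x,\mathbf y\rangle^p$, with variance at most $V$ on unit vectors, then*
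$$r\ge\frac{p-\log_2(3p(1+V))}{\log_2(Np)} .$$

*Proof.* We exhibit a matrix of small rank with a large diagonal and small off-diagonal entries.

Real tensor powers span the symmetric tensors. Hence $\mathbb E\|\mathbf U\mathbf A^{\otimes p}\mathbf t\|^2=\|\mathbf t\|^2$ for every symmetric $\mathbf t$. Let $a=\lfloor p/2\rfloor$, let $\mathbf t_{ij}$ be the average of $\mathbf e_i^{\otimes a}\otimes\mathbf e_j^{\otimes(p-a)}$ over permutations of the factors, and put $\mathbf y_{ij}=\mathbf U\mathbf A^{\otimes p}\mathbf t_{ij}$. Then $\mathbb E\|\mathbf y_{ii}\|^2=1$, while $\mathbb E\|\mathbf y_{ij}\|^2=1/\binom pa\le(p+1)2^{-p}$ for $i\ne j$. Since $\mathbb E\|\mathbf y_{ii}\|^4\le1+V$, Hölder's inequality gives $\mathbb E\|\mathbf y_{ii}\|\ge(1+V)^{-1/2}$.

Let $G_{ij}=\langle\mathbf y_{ij},\mathbf g\rangle$ for an independent standard complex Gaussian vector $\mathbf g$. Row $i$ of $\mathbf G$ is the image of $(\mathbf A\mathbf e_i)^{\otimes a}$ under a linear map that does not depend on $i$. These tensors lie in the span of the degree-$a$ monomials that involve at most $r$ of the $N$ variables. So $\mathrm{rank}\,\mathbf G\le(N(a+1))^r\le(Np)^r$.

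Take expectations in $\sum_i|G_{ii}|\le\sqrt{\mathrm{rank}\,\mathbf G}\,\|\mathbf G\|_F$ and square:
$$\frac{\pi d^2}{4(1+V)}\le(Np)^r\big(d+d^2(p+1)2^{-p}\big)\le(Np)^rd^2(p+2)2^{-p}.$$
The claim follows from $4(p+2)/\pi\le3p$. □

### 4.5 Concentration Analysis

The standard reductions (Avron et al., 2014; Ahle et al., 2020) apply to Theorem 1.

**Corollary 11.** *Take $\eta=1$ and $\varepsilon,\delta\in(0,1)$. Let $\mathbf X,\mathbf Y$ be matrices with columns in $\mathcal F$. Each statement below holds with probability at least $1-\delta$.*

*(i) If $D\ge2/(\varepsilon^2\delta)$, then $\|(\Pi\mathbf X)^*\Pi\mathbf Y-\mathbf X^*\mathbf Y\|_F\le\varepsilon\|\mathbf X\|_F\|\mathbf Y\|_F$.*

*(ii) Let $\mathbf K=\mathbf X^*\mathbf X$, $\lambda>0$ and $s_\lambda=\mathrm{tr}(\mathbf K(\mathbf K+\lambda\mathbf I)^{-1})$. If $D\ge2s_\lambda^2/(\varepsilon^2\delta)$, then*
$$(1-\varepsilon)(\mathbf K+\lambda\mathbf I)\preceq(\Pi\mathbf X)^*\Pi\mathbf X+\lambda\mathbf I\preceq(1+\varepsilon)(\mathbf K+\lambda\mathbf I).$$

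*Proof.* For (i), sum the variance bound over pairs of columns and apply Markov's inequality. For (ii), apply the same bound with accuracy $\varepsilon/s_\lambda$ to two copies of $\mathbf X(\mathbf K+\lambda\mathbf I)^{-1/2}$, whose squared Frobenius norm is $s_\lambda$. The error has operator norm at most $\varepsilon$. Multiply it on both sides by $(\mathbf K+\lambda\mathbf I)^{1/2}$. □

## 5 Conclusion

Polynomial kernels of every degree admit an unbiased linear sketch with essentially the variance of Complex `CountSketch` and constant expected work per nonzero entry. The result is asymptotic, and we report no experiments. The saving over `Recursive TensorSketch` begins once $\mathrm{nnz}(\mathbf x)$ exceeds $pD$ by a polylogarithmic factor. Three questions remain.

- The $O(\mathrm{nnz}(\mathbf x))$ term holds in expectation. Can it hold for every draw, and can the logarithms in the additive term be removed?
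- The analysis assumes exact arithmetic and stores $O(d)+\tilde O(p^2D/\eta)$ table entries. We have not studied numerical stability or shorter seeds.
- Theorem 9 covers only additive statistics, and Theorem 10 needs $d\ge2^p$. Can either restriction be lifted?

## References

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

Anonymous. Variance reduction in sketching algorithms via complex random variables. Manuscript under review, n.d.

H. Avron, H. L. Nguyen, and D. P. Woodruff. Subspace embeddings for the polynomial kernel. *NeurIPS*, 2014.

R. P. Brent. Multiple-precision zero-finding methods and the complexity of elementary function evaluation. In *Analytic Computational Complexity*, 1976.

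M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1), 2004.

J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, 3rd edition. Cambridge University Press, 2013.

C. Jin and H. Wu. A simple near-linear pseudopolynomial time randomized algorithm for subset sum. *SOSA*, 2019.

P. Kar and H. Karnick. Random feature maps for dot product kernels. *AISTATS*, 2012.

M. A. Khan, R. Pratap, and A. Sharma. Accurate trace estimation with fewer random bits via Recursive TensorSketch. arXiv:2609.18577, 2026.

N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

N. Pham and R. Pagh. Tensor Sketch: Fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

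A. Sharma, M. A. Khan, R. Pratap, and K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

Z. Song, D. P. Woodruff, Z. Yu, and L. Zhang. Fast sketching of polynomial kernels of polynomial degree. *ICML*, 2021.

J. Wacker, R. Ohana, and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. *AISTATS*, 2023.

J. Wacker, M. Kanagawa, and M. Filippone. Improved random features for dot product kernels. *JMLR*, 25, 2024.

Y. Wang, H.-Y. Tung, A. Smola, and A. Anandkumar. Fast and guaranteed tensor decomposition via sketching. *NeurIPS*, 2015.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20(3), 1974.

D. P. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.
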